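# SHARP THRESHOLDS FOR LINEAR AND SEMIDEFINITE HIERARCHIES IN VERY SPARSE PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

Amini and Wainwright showed that a semidefinite relaxation recovers a $k$-sparse principal component in dimension $p$ from order $k\log p$ samples, provided that $k=\mathcal O(\log p)$ and that the relaxation has a rank-one solution. We determine how far the standard ways of tightening a relaxation can move toward this rate. We work in the Gaussian spiked identity model, with fixed signal strength $\beta$, nonzero entries $\pm1/\sqrt k$ and $n=\Omega(k\log p)$ samples. The relaxations use nonnegative moments of degree $D$, local consistency on $d\ge2$ coordinates and a positive semidefinite moment matrix of order $t$. We assume that $D=o(k)$, that $\binom kD=p^{o(1)}$, and that $d\ge3$ if $D$ is unbounded. When $k=\mathcal O(\log p)$, every degree $D=o(k)$ is allowed. We prove a sharp threshold at

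$$n=\frac{4}{D+\max\{d-1,t\}-1}\cdot\frac{k^2\log p}{\beta^2}.$$

Above it, the relaxation returns the signed support exactly. Below it, no solution has rank one, and every solution puts vanishing mass on the support. In this regime, semidefiniteness of order $t$ is therefore worth exactly as much as linear consistency on $t+1$ coordinates. Moreover, the Sherali–Adams linear program of degree $2t\ge4$ needs strictly fewer samples to be exact than the sum-of-squares program of the same degree.

**1. Introduction.** Sparse principal component analysis asks for the leading eigenvector of a $p\times p$ covariance matrix, given $n$ samples and the knowledge that this vector has only $k$ nonzero entries. Amini and Wainwright [1] compared two methods for finding its support. Diagonal thresholding [11] needs order $k^2\log p$ samples. When $k=\mathcal O(\log p)$, the semidefinite program (SDP) of d'Aspremont et al. [6] succeeds with order $k\log p$ samples if it has a rank-one solution. They also proved that no method can improve on the latter order.

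The rank-one hypothesis says that the relaxation is tight. The usual way to encourage tightness is to add higher moments, subject to the linear constraints of Sherali and Adams [20] or the semidefinite constraints of the sum-of-squares (SoS) hierarchy [13]. How many samples does each of these constraints save?

Earlier work gives partial answers. Ding et al. [7], using enumeration, and d'Orsi et al. [8], using SoS, showed that order $k^2\log p/t$ samples suffice in time $p^{\mathcal O(t)}$. Both papers also prove lower bounds for low-degree polynomials. Berthet and Rigollet [4] derived hardness from the planted clique conjecture. Unconditional lower bounds for relaxations are due to Krauthgamer, Nadler and Vilenchik [12] for the basic SDP, to Ma and Wigderson [15] for degree four, and to Potechin and Rajendran [18] for high degree. These three results require, respectively, $n=\mathcal O(k^2)$, $n\le k^2/\mathrm{polylog}(p)$, and $n=\mathcal O(k^{2-\varepsilon})$ with $k$ polynomial in $p$. When $k=\mathcal O(\log p)$, none of them goes beyond the information-theoretic order $k\log p$.

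In this paper we find the threshold, including its constant, for a three-parameter family of relaxations. The result covers every fixed degree when $k\to\infty$ and $k=p^{o(1)}$, and degrees up to $o(k)$ in the regime of [1]. The constant distinguishes relaxations that agree in order of magnitude. At degree $2t\ge4$, it is $4/(3t-1)$ for SoS with $\ell_1$ constraints, and $2/(2t-1)$ for the Sherali–Adams linear program (LP). Adding all the SoS constraints of that degree to the LP leaves its threshold unchanged. O'Donnell and Schramm [17] showed that LPs of sufficiently high degree can imitate spectral certificates for other random problems. Here the LP is better at equal degree.

Most of the work is in the lower bound. We begin with an idealized instance, in which every possible data column is available and a good solution exists. We then replace the idealized columns by the observed ones, one group at a time. A Schur complement turns each replacement into a sum of independent random matrices.

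Several ingredients come from earlier work. Moments proportional to local likelihoods go back to Feige and Krauthgamer [9]. Defining lower moments from the top degree is due to Meka, Potechin and Wigderson [16], and the use of a planted law as a guide underlies pseudo-calibration [3]. Subsampling the variables of a relaxation is studied in [2], and repairing constraints by mixing in true distributions appears in [19]. Our upper bound is in the spirit of the log-density method [5].

Section 2 states the results. Section 3 proves the upper bound and Section 4 the lower bound, with two technical lemmas deferred to the appendices. Section 5 lists open questions.

1.1. *Notation.* We write $\langle\!\langle A,B\rangle\!\rangle=\operatorname{tr}(AB^T)$, with associated norm $\|\cdot\|_{\mathrm{HS}}$. The spectral norm is $\|\cdot\|$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. We put $[N]=\{1,\dots,N\}$ and $(k)_j=k(k-1)\cdots(k-j+1)$. All limits are taken as $p\to\infty$. The abbreviation w.h.p. means with probability tending to one, and $o_P(\cdot)$ refers to convergence in probability.

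**2. Main results and consequences.** We observe $n$ independent samples from $N(0,\Sigma)$, where

$$\Sigma=I_p+\beta z^*z^{*T}.$$

The constant $\beta$ is fixed. The vector $z^*$ has entries $\pm1/\sqrt k$ on a set $S$ of known size $k$, and vanishes elsewhere. Let $\widehat\Sigma$ be the (uncentered) sample covariance matrix and let $\Delta=\widehat\Sigma-\Sigma$.

2.1. *The relaxations.* Maximum likelihood maximizes $u^T\widehat\Sigma u/k$ over vectors $u\in\{0,\pm1\}^p$ with $k$ nonzero entries. A *literal* is a pair $\omega=(i,\sigma)\in[p]\times\{\pm1\}$, standing for the statement $u_i=\sigma$. For each set $I$ of at most $D$ literals, a variable $y_I$ represents the probability that all of them hold.

For integers $2\le d\le D$ and $0\le t\le D/2$, let $\mathcal K(D,d,t)$ be the set of vectors $y$ satisfying the following constraints.

- **(R1)** We have $y_\varnothing=1$, and $y_I=0$ if $I$ contains both literals of some coordinate. For $|I|<D$, we have $\sum_\omega y_{I\cup\{\omega\}}=ky_I$, where the sum is over all literals.
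- **(R2)** Every $y_I$ is nonnegative.
- **(R3)** If $B$ is a set of coordinates not used by $I$, and $|I|+|B|\le d$, then $\sum_J(-1)^{|J|}y_{I\cup J}\ge0$. Here $J$ ranges over sets of literals on distinct coordinates of $B$.
- **(R4)** The matrix $(y_{I\cup J})_{|I|,|J|\le t}$ is positive semidefinite (PSD).

The sum in (R3) represents the probability that $I$ holds and $u_B=0$. Thus (R3) says that, on any $d$ coordinates, $y$ agrees with a true distribution on $\{0,\pm1\}^d$. Constraint (R4) implies the same for $t$ coordinates, because the indicator of an assignment equals its own square. Given (R1), constraint (R2) is equivalent to $\sum_{|I|=D}|y_I|\le\binom kD$. It is the counterpart of the $\ell_1$ constraints used in [6] and [15].

Define

$$Z_{ij}(y)=\frac1k\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,y_{\{(i,\sigma),(j,\sigma')\}}.$$

The relaxation is

$$\mathrm{OPT}=\max_{y\in\mathcal K(D,d,t)}\langle\!\langle\widehat\Sigma,Z(y)\rangle\!\rangle.\tag{1}$$

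A *solution* is a matrix $\widehat Z=Z(y)$ with $y$ optimal. Every feasible $Z$ satisfies

$$\operatorname{tr}Z=1,\qquad\sum_{i,j}|Z_{ij}|\le k,\qquad|Z_{ij}|\le Z_{ii}\le 1/k.\tag{2}$$

For $t=0$, problem (1) is an LP. For $t\ge1$ we also have $Z\succeq0$, so (1) tightens the SDP of [6], whose penalized form is the subject of [1].

We will use one identity repeatedly. By (R1), $\sum_{\omega\notin I}y_{I\cup\{\omega\}\cup J}=(k-|I|)y_{I\cup J}$ when $|I\cup J|<D$. Iterating gives

$$\sum_{I'\supseteq I,\ |I'|=j}y_{I'\cup J}=\binom{k-|I|}{j-|I|}y_{I\cup J}\qquad\text{for }|I|\le j\le D-|J|.\tag{3}$$

In particular, every row of the matrix in (R4) is a linear combination of the rows with $|I|=t$. Hence (R4) holds as soon as the block with $|I|=|J|=t$ is PSD.

2.2. *Sharp thresholds.* The parameters $n,k,D,d,t$ may depend on $p$, subject to three conditions.

- **(A1)** $D=o(k)$ and $\log\binom kD=o(\log p)$.
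- **(A2)** $n=\Omega(k\log p)$.
- **(A3)** For some constant $D_0$, we have $d\ge3$ whenever $D>D_0$.

Condition (A1) implies that $k\to\infty$, $k=p^{o(1)}$ and $D=o(\log p)$. If $k=\mathcal O(\log p)$, it reduces to $D=o(k)$. Condition (A2) is necessary for recovery by any method [1, Theorem 3]. Define

$$s=\max\{d-1,t\},\qquad\theta=\frac{\beta^2n}{k^2\log p},\qquad\theta_*=\frac4{D+s-1}.$$

THEOREM 1 (Sharp threshold). *Let $\beta>0$ and assume* (A1)–(A3).

(a) *If $\liminf\theta/\theta_*>1$, then w.h.p. the only solution of* (1) *is $z^*z^{*T}$.*

(b) *If $\limsup\theta/\theta_*<1$, then w.h.p. no solution has rank one. Moreover, $\sum_{i\in S}\widehat Z_{ii}=o_P(1)$ uniformly over all solutions.*

The transition occurs when the relaxation can extract more variance from noise than from the signal. To quantify this, put

$$\kappa=\frac{D+s-1}2,\qquad b=k\sqrt{\frac{2\log p}{\kappa n}}.$$

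Note that $D/2\le\kappa\le D$, and that $b^2/\beta^2=\theta_*/\theta$ when $\beta>0$.

THEOREM 2 (Optimal value). *Let $\beta\ge0$. Assume* (A1)–(A3) *and $\liminf b>0$. Then*

$$\mathrm{OPT}=1+(1+o_P(1))\max\{\beta,b\}.$$

REMARKS. Suppose that $k=\mathcal O(\log p)$ and $n=\Theta(k\log p)$. Then $\theta/\theta_*=\mathcal O(D/k)$, so Theorem 1(b) applies at every degree $D=o(k)$. None of these relaxations is tight at the information-theoretic rate.

For comparison, diagonal thresholding has threshold $\theta=4$ under the same scaling. Indeed, by moderate deviations the largest diagonal entry outside $S$ is $1+(2+o_P(1))\sqrt{\log p/n}$, while those in $S$ are uniformly $1+\beta/k+o_P(\sqrt{\log p/n})$. Degree two thus saves a factor of exactly two, with or without semidefiniteness.

By *plain SoS of degree $2t$* we mean the relaxation with $D=2t$ and only the constraints (R1) and (R4).

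COROLLARY 3 (Linear versus semidefinite constraints). *Let $\beta>0$ and $t\ge2$. Assume* (A1) *with $D=2t$, and* (A2). *The thresholds in Theorem 1 are as follows.*

| Relaxation of degree $2t$ | Feasible set | $\theta_*$ |
|---|---|---|
| SoS with the $\ell_1$ constraint | $\mathcal K(2t,t,t)$ | $4/(3t-1)$ |
| LP with consistency on $t+1$ coordinates | $\mathcal K(2t,t+1,0)$ | $4/(3t-1)$ |
| Sherali–Adams LP | $\mathcal K(2t,2t,0)$ | $2/(2t-1)$ |
| Sherali–Adams together with SoS | $\mathcal K(2t,2t,t)$ | $2/(2t-1)$ |

*For plain SoS of degree $2t$, w.h.p. the matrix $z^*z^{*T}$ is not a solution if $\limsup(3t-1)\theta<4$, and is the only solution if $\liminf(t-1)\theta>2$.*

PROOF. The table is a special case of Theorem 1. The feasible set of plain SoS contains $\mathcal K(2t,t,t)$, and its moments of degree at most $t$ lie in $\mathcal K(t,t,0)$. Apply Theorem 2 to the first set and Theorem 1(a) to the second. $\square$

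For example, at degree four and $2/3<\theta<4/5$, the Sherali–Adams LP is exact and SoS is not.

2.3. *Reduction to two bounds.* For a feasible $Z$, define

$$\alpha=\sum_{i\notin S}Z_{ii},\qquad q=1-z^{*T}Zz^*.$$

By (2), we have $0\le\alpha\le q\le2$, and $q=0$ only if $Z=z^*z^{*T}$.

PROPOSITION 4 (Upper bound). *Assume* (A1)–(A3) *and fix $\varepsilon>0$. W.h.p. every feasible $Z$ satisfies*

$$\langle\!\langle\widehat\Sigma,Z-z^*z^{*T}\rangle\!\rangle\le-\beta q+b\alpha+\varepsilon bq.\tag{4}$$

PROPOSITION 5 (Lower bound). *Assume* (A1), (A2) *and $\liminf b>0$. Then $\mathrm{OPT}\ge1+(1-o_P(1))b$.*

We also use a standard tail bound. For a fixed symmetric matrix $G$ and $x>0$,

$$\mathbb P\Big[\langle\!\langle\Delta,G\rangle\!\rangle>2(1+\beta)\|G\|_{\mathrm{HS}}\big(\sqrt{x/n}+x/n\big)\Big]\le e^{-x}.\tag{5}$$

The factor $1+\beta$ can be omitted if $G$ is supported on $S^c\times S^c$. As in [14, Lemma 1], this follows by diagonalizing $\Sigma^{1/2}G\Sigma^{1/2}$ and using $\log\mathbb Ee^{u(g^2-1)}\le u^2/(1-2|u|)$ for $g\sim N(0,1)$ and $|u|<1/2$.

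PROOF OF THEOREMS 1 AND 2. The matrix $z^*z^{*T}$ is feasible and has value $1+\beta+o_P(1)$. In Theorem 1(a) we have $\limsup b<\beta$. For small $\varepsilon$, the right side of (4) is then negative unless $q=0$, which proves that part.

Now suppose that $\liminf b>0$. By (4), uniformly over feasible $Z$,

$$\langle\!\langle\widehat\Sigma,Z\rangle\!\rangle\le1+\beta(1-\alpha)+b\alpha+o_P(b).$$

Together with Proposition 5, this proves Theorem 2. In Theorem 1(b) we have $\limsup\beta/b<1$. Every solution satisfies $(b-\beta)(1-\alpha)=o_P(b)$, and so $1-\alpha=o_P(1)$.

Finally, a feasible matrix of rank one has the form $ww^T$ with $\|w\|_2=1$. By (2), the nonzero entries of $w$ have equal modulus, and there are at most $k$ of them. There are at most $(2p+1)^k$ such vectors. Taking $x=2k\log p$ in (5) shows that w.h.p. all of them satisfy

$$w^T\widehat\Sigma w\le1+\beta+\mathcal O\big(\sqrt{k\log p/n}\big)=1+\beta+o(b).$$

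In the setting of Theorem 1(b), this is less than $\mathrm{OPT}$ w.h.p. $\square$

**3. Proof of Proposition 4.** Changing signs of coordinates, we may assume that $z_i^*=1/\sqrt k$ on $S$. The main term comes from the block $S^c\times S^c$. To bound it, we use $y$ to sample a small graph with about $\kappa$ edges per vertex, and then take a union bound over such graphs.

3.1. *A collision inequality.* The next lemma ensures that the sampled vertices are mostly distinct. Either of (R3) and (R4) yields it, which explains the definition of $s$. Write $y_{I,i}=y_{I\cup\{(i,+1)\}}+y_{I\cup\{(i,-1)\}}$, so that $y_{\varnothing,i}=kZ_{ii}$.

LEMMA 6. *For every $y\in\mathcal K(D,d,t)$ and every coordinate $i$,*

$$\sum_{|I|=s,\ y_I>0}\frac{y_{I,i}^2}{y_I}\le\binom ks\,y_{\varnothing,i}.$$

PROOF. If $s=d-1$, then (R3) gives $y_{I,i}\le y_I$. Identity (3) gives $\sum_{|I|=s}y_{I,i}=\binom ksy_{\varnothing,i}$, and the claim follows.

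If $s=t$, consider $M=(y_{I\cup J})_{|I|=|J|=t}$. Its entries are nonnegative and, by (3), its row sums are $\binom kty_I$. Discard the zero rows and columns, and let $Y=\operatorname{diag}(y_I)$. Diagonal dominance gives $M\preceq\binom ktY$. Since $M\succeq0$, it follows that $MY^{-1}M\preceq\binom ktM$.

Apply this to the vector $f$ with $f_I=1$ if $I$ uses coordinate $i$, and $f_I=0$ otherwise. By (3),

$$(Mf)_I=\binom{k-1}{t-1}y_{I,i},\qquad f^TMf=\binom{k-1}{t-1}^2y_{\varnothing,i},$$

which proves the claim. $\square$

3.2. *The block outside the support.* Let $Z'$ be obtained from $Z$ by setting the rows and columns in $S$ to zero.

LEMMA 7. *For fixed $\varepsilon>0$, w.h.p. every feasible $Z$ satisfies $\langle\!\langle\Delta,\operatorname{off}(Z')\rangle\!\rangle\le(1+2\varepsilon)b\alpha$.*

PROOF. By (R2) and (3), the weights $y_{\{\omega_1,\dots,\omega_D\}}/(k)_D$ define an exchangeable law on $D$-tuples of literals with distinct coordinates. Its marginals are $y_{\{\omega_1,\dots,\omega_j\}}/(k)_j$.

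Put $r=D-s$ and $\nu=\lceil s/(\varepsilon r)\rceil$. Draw the first $s$ entries of a tuple, and call them the *core*. Then draw $\nu$ conditionally independent copies of the remaining $r$ entries, and call them the *petals*. The total number of entries is $\ell=s+\nu r$, where $\ell\le(1+\varepsilon)\nu r=\mathcal O(D)$. Write $\mathbb E_y$ for expectation over this sampling.

Let $u_0,u_1,\dots,u_\nu\in\{0,\pm1\}^p$ be the signed indicators of the core and the petals, with all coordinates in $S$ set to zero. Define

$$G_j=u_0u_j^T+u_ju_0^T+\operatorname{off}(u_ju_j^T),\qquad G=\sum_{j=1}^\nu G_j.$$

Each $G_j$ involves $rs+\binom r2=r\kappa$ pairs of entries, and each entry lies outside $S$ with probability $\alpha$. Therefore

$$\mathbb E_yG=\frac{2\nu r\kappa}{k-1}\operatorname{off}(Z'),\qquad\mathbb E_y\|G_j\|_{\mathrm{HS}}^2\le2r\kappa\alpha.\tag{6}$$

For $j\ne j'$, let $c_{jj'}$ be the number of coordinates where both $u_j$ and $u_{j'}$ are nonzero. The core is disjoint from every petal, so $\langle\!\langle G_j,G_{j'}\rangle\!\rangle\le(2s+r)c_{jj'}\le2Dc_{jj'}$.

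The core equals a set $I$ with probability $y_I/\binom ks$. Given this event, a petal uses a coordinate $i$ outside the core with probability $ry_{I,i}/((k-s)y_I)$. Lemma 6 therefore gives $\mathbb E_yc_{jj'}\le r^2k\alpha/(k-s)^2$. Since $\nu r=\mathcal O(D)=o(k)$, we obtain, uniformly in $y$,

$$\mathbb E_y\|G\|_{\mathrm{HS}}^2\le(1+o(1))\,2\nu r\kappa\alpha.\tag{7}$$

Let $v$ be the number of the $\ell$ entries that lie outside $S$, so that $\mathbb E_yv=\ell\alpha$. For a given $v$, there are at most $(2p\ell)^v$ possible matrices $G$, and this list does not depend on $y$. Apply (5) to each of them with $x=(1+\varepsilon)v\log p$, which is $o(n)$. The total failure probability is at most $\sum_{v\ge1}(2\ell p^{-\varepsilon})^v=o(1)$. Thus w.h.p. every outcome of the sampling satisfies

$$\langle\!\langle\Delta,G\rangle\!\rangle\le(2+o(1))\|G\|_{\mathrm{HS}}\sqrt{(1+\varepsilon)v\log p/n}.$$

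Take $\mathbb E_y$ and apply Cauchy–Schwarz, (6) and (7). The result is

$$\langle\!\langle\Delta,\operatorname{off}(Z')\rangle\!\rangle\le(1+o(1))\,k\alpha\sqrt{\frac{2(1+\varepsilon)\ell\log p}{\nu r\kappa n}}\le(1+\varepsilon+o(1))b\alpha.\qquad\square$$

3.3. *The remaining blocks.* Apply (5) with $x=k+2\log p$ to the symmetrizations of $e_i\sigma^T$, for $i\in[p]$ and $\sigma\in\{\pm1\}^S$. W.h.p.,

$$R:=\max_{i\in[p]}\sum_{j\in S}|\Delta_{ij}|=\mathcal O\Big(\sqrt{k(k+\log p)/n}\Big)=o(b),$$

because $\kappa=o(\log p)$ and $\kappa=o(k)$. Similarly, $\max_i|\Delta_{ii}|=\mathcal O(\sqrt{\log p/n})=o(b)$. By (2), the two cross blocks contribute at most $2R\alpha$ to $\langle\!\langle\Delta,Z\rangle\!\rangle$. The diagonal of $Z'$ contributes $o(b)\alpha$.

For $i,j\in S$, put $\rho_{ij}=1-kZ_{ij}\ge0$. These numbers sum to $k^2q$. The block $S\times S$ contributes $-k^{-1}\sum_{i,j\in S}\Delta_{ij}\rho_{ij}$ to $\langle\!\langle\Delta,Z-z^*z^{*T}\rangle\!\rangle$. By (A3), one of two cases applies.

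If $D\le D_0$, then w.h.p. $\max_{i,j\in S}|\Delta_{ij}|=\mathcal O(\sqrt{\log k/n})=o(b/k)$. The contribution is then $o(b)q$.

If $d\ge3$, then $\rho_{ij}\le\rho_{il}+\rho_{lj}$, because $u_l(u_i+u_j)\le1+u_iu_j$ on $\{0,\pm1\}^3$. Averaging over $l\in S$ bounds the contribution by $2Rq=o(b)q$.

Finally, $\langle\!\langle\Sigma,Z-z^*z^{*T}\rangle\!\rangle=-\beta q$. Adding these bounds to Lemma 7, applied with $\varepsilon/3$, and using $\alpha\le q$ proves (4). $\square$

**4. Proof of Proposition 5.**

4.1. *High-level proof outline.* The data columns indexed by $S^c$ are independent $N(0,I_n)$ vectors. Form $K=2k$ disjoint groups of these columns, each of size $N=\lfloor(p-k)/K\rfloor=p^{1-o(1)}$. We construct a feasible point in four steps.

(A) We define a planted law on $K$ columns with pairwise covariance close to $b/k$, and bound its likelihood ratios.

(B) We weight $D$-tuples by their likelihood. We show that, given at most $s$ members of a tuple, no single further member is likely.

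(C) We deduce that the moment matrix becomes PSD after adding a diagonal matrix of small trace.

(D) We enforce (R3) and (R4) exactly by mixing in true distributions, and evaluate the objective.

Fix $\varepsilon\in(0,1/2)$. Since $\liminf b>0$, we have $n=\mathcal O(k^2\log p)$. By (A1), each of

$$k,\qquad n,\qquad4^D,\qquad\sum_{j\le D}\binom Kj$$

is $p^{o(1)}$. We call a nonnegative random variable *negligible* if its expectation is $\mathcal O(p^{-c})$ for some $c=c(\varepsilon)>0$. All bounds below are uniform in their indices, so sums of $p^{o(1)}$ negligible terms are negligible.

4.2. *Step* A: *The planted law.* Choose an odd function $\psi$ with finitely many values, each taken with positive Gaussian probability, such that

$$\mathbb E\psi(g)^2=1,\qquad\gamma:=\mathbb E[g\psi(g)]\ge1-\varepsilon\qquad\text{for }g\sim N(0,1).$$

A normalized step-function approximation of the identity has these properties. The *label* of a column is obtained by applying $\psi$ to each entry. Labels lie in a finite set $\Omega$ with $\log|\Omega|=\mathcal O(n)$. Let $\xi_{a,i}$ be the label of column $i$ in group $a$. These labels are independent, with a common law $\pi$.

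Define $\lambda>0$ by

$$\lambda^4=(1-\varepsilon)\frac{2\log p}{\kappa n},\qquad\text{so that}\qquad k\lambda^2=\sqrt{1-\varepsilon}\;b.$$

By (A2), $\lambda\to0$. For $U\subseteq[K]$ and $\xi\in\Omega^K$, put

$$L_U(\xi)=\prod_{j=1}^n\ \frac12\sum_{v=\pm1}\ \prod_{a\in U}\big(1+\lambda v\,\xi_a(j)\big).$$

For large $p$ these functions are positive. The *planted law* $P$ has density $L_{[K]}$ with respect to $\pi^K$. Its marginal on $U$ has density $L_U$, because integrating one label against $\pi$ removes the corresponding factors.

LEMMA 8. *Let $\eta=p^{-\varepsilon^3/4}$. For large $p$, with $P$-probability at least $1-\eta$,*

$$L_B\le\eta N^{|B|-|A|}L_A\qquad\text{for all }A\subsetneq B\subseteq[K]\text{ with }|A|\le s,\ |B|\le D.\tag{8}$$

See Appendix A for the proof. This lemma is the source of the constant $\kappa$ in the lower bound.

4.3. *Step* B: *Interpolating to the observed columns.* We define stages $h=0,\dots,K$. At each stage, every group consists of *points* $u$, each with a label and a weight $w(u)$.

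- If $a\le h$, group $a$ has the points $(a,i)$ for $i\in[N]$, with label $\xi_{a,i}$ and weight $1/N$.
- If $a>h$, group $a$ has the points $(a,x)$ for $x\in\Omega$, with label $x$ and weight $\pi(x)$.

A *transversal* is a set of points from distinct groups. If a transversal $B$ uses the groups $U$, let $\mu(B)$ be $L_U$, evaluated at the labels of $B$, times $\prod_{u\in B}w(u)$. For each $U$, the sum of $\mu(B)$ over such transversals has expectation one. For any set $B$ of at most $D$ points, define

$$m(B)=\binom KD^{-1}\sum_{V\supseteq B}\mu(V),\qquad y^{(h)}_B=c_{|B|}\,m(B),\qquad c_j=\frac{(k)_j}{(D)_j},\tag{9}$$

where $V$ ranges over transversals of size $D$. Note that $c_j\le\binom kD$.

Suppose that $|I|\le s$, that $u\notin I$, and that $I\cup\{u\}$ is a transversal. Call the pair $(I,u)$ *heavy* if

$$m(I\cup\{u\})>\sqrt\eta\,N\,w(u)\,\mu(I).$$

LEMMA 9. (a) *At every stage, the sum of $m(I\cup\{u\})$ over all heavy pairs is negligible.*

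(b) *At stage $K$, the quantity $|m(\varnothing)-1|$ is negligible.*

PROOF. (a) Expand $m(I\cup\{u\})$ as in (9). Fix the set $U$ of groups used by $V$, the set $A\subset U$ used by $I$, and the group $a\in U\setminus A$ of $u$. There are $p^{o(1)}$ such choices. For each one, $V$ determines $I$ and $u$, and it suffices to bound

$$\mathbb E\sum_{V\text{ on }U}\mu(V)\,\mathbb I[(I,u)\text{ is heavy}].\tag{10}$$

By symmetry and a change of measure, (10) is the probability that $(I,u)$ is heavy in the following experiment. Draw $\xi^*\sim P$. For each $a'\in U$ with $a'\le h$, overwrite $\xi_{a',1}$ by $\xi^*_{a'}$ and put $(a',1)$ in $V$. For each $a'\in U$ with $a'>h$, put $(a',\xi^*_{a'})$ in $V$.

Condition on $\xi^*$, which fixes $w(u)$ and $\mu(I)$. Consider the transversals $V'\supseteq I\cup\{u\}$ that contribute to $m(I\cup\{u\})$. Classify them by their set of groups, and by the set $C\subseteq U\setminus(A\cup\{a\})$ of further groups in which they use an overwritten point.

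Each group in $C$ contributes the weight $1/N$. In every other further group, the label is integrated independently against $\pi$, with total weight at most one. The factor $\binom KD^{-1}$ absorbs the sum over sets of groups. Hence

$$\mathbb E\big[m(I\cup\{u\})\mid\xi^*\big]\le w(u)\mu(I)\sum_CN^{-|C|}\frac{L_{A\cup C\cup\{a\}}(\xi^*)}{L_A(\xi^*)}.$$

When (8) holds, the last sum is at most $2^D\eta N$. By Markov's inequality, (10) is at most $\eta+2^D\sqrt\eta$.

(b) For $|U|=D$, let $m_U=\sum_{V\text{ on }U}\mu(V)$. Let $m'_U$ retain only those $V$ whose labels satisfy $L_C\le\eta N^{|C|}$ for all nonempty $C\subseteq U$. Then $\mathbb Em_U=1$, and Lemma 8 gives $\mathbb Em'_U\ge1-\eta$.

In the experiment above, the conditional mean of $m_U$ is at most $\sum_{C\subseteq U}N^{-|C|}L_C(\xi^*)$. Therefore

$$\mathbb E(m'_U)^2\le\mathbb E[m'_Um_U]\le1+2^D\eta.$$

It follows that $\mathbb E|m_U-1|\le\eta+\sqrt{(2^D+2)\eta}$. Since $m(\varnothing)$ is the average of the $m_U$, the claim follows. $\square$

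4.4. *Step* C: *Approximate semidefiniteness.* This step is needed only when $t\ge1$. The *defect* of a symmetric matrix $M$ is

$$\operatorname{def}(M)=\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ is diagonal and nonnegative},\ M+\Lambda\succeq0\}.$$

The following lemma controls its growth under sampling. Let $\mathcal R$ and $\mathcal C$ be finite index sets, and let $H_0$ be a symmetric matrix indexed by $\mathcal R$. For each $x\in\Omega$, let $H_x$ be a symmetric matrix with nonnegative entries, indexed by $\mathcal R\sqcup\mathcal C$. A list of weighted labels $(w_u,x_u)$ defines the quadratic form

$$f^TH_0f+\sum_uw_u\,(f,g_u)^TH_{x_u}(f,g_u),\qquad f\in\mathbb R^{\mathcal R},\ g_u\in\mathbb R^{\mathcal C}.\tag{11}$$

Let $M_\pi$ be its matrix for the list $(\pi(x),x)_{x\in\Omega}$. Let $M_N$ be its matrix for $N$ independent labels drawn from $\pi$, each of weight $1/N$.

LEMMA 10 (Sampling one group). *Let $\rho_x(I)$ be the sum of row $I\in\mathcal R$ of $H_x$. Let $\phi$ be a positive function on $\mathcal R$, and let $\zeta>0$ satisfy $\delta:=(\zeta\log(2|\mathcal R|))^{1/4}\le1$. Put*

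$$\tau=\mathbb E_{x\sim\pi}\sum_{I\in\mathcal R}\rho_x(I)\,\mathbb I[\rho_x(I)>\zeta N\phi(I)],\qquad T=\sum_{I\in\mathcal R}\big(\phi(I)+\mathbb E_{x\sim\pi}\rho_x(I)\big).$$

*Then $\mathbb E\operatorname{def}(M_N)\le\operatorname{def}(M_\pi)+4\tau+4\delta T$.*

See Appendix B for the proof.

Let $M^{(h)}=(y^{(h)}_{I\cup J})$, indexed by the transversals of size $t$ at stage $h$. At stage zero, a transversal $B$ of size $j$ has $y^{(0)}_B=\mu(B)(k)_j/(K)_j$. This is the probability that $B\subseteq\{(a,\xi^*_a):a\in\mathcal T\}$, where $\xi^*\sim P$ and $\mathcal T$ is an independent uniform $k$-subset of $[K]$. For other sets $B$, both quantities vanish. Thus $M^{(0)}$ is a true moment matrix, and its defect is zero.

To pass from stage $a-1$ to stage $a$, condition on the labels of the first $a-1$ groups. At either stage, the quadratic form of the matrix is

$$\binom KD^{-1}\sum_V\mu(V)\sum_{I,J\subseteq V,\ |I|=|J|=t}c_{|I\cup J|}f_If_J.$$

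Let $\mathcal R$ and $\mathcal C$ be the transversals of sizes $t$ and $t-1$ that avoid group $a$. The sets $V$ that avoid group $a$ give $H_0$. For a point $u$ of group $a$, the sets $V\ni u$ give $w(u)$ times a form in $(f_I)_{I\in\mathcal R}$ and $g_u=(f_{I\cup\{u\}})_{I\in\mathcal C}$. This form depends on $u$ only through its label. We are therefore in the setting of (11), with $M_\pi=M^{(a-1)}$ and $M_N=M^{(a)}$.

For the point $u=(a,x)$ at stage $a-1$, the row sums are

$$\rho_x(I)=C_0\,\frac{m(I\cup\{u\})}{w(u)},\qquad C_0=\sum_{J\subseteq V,\ |J|=t}c_{|I\cup J|}\le2^D\binom kD.$$

The number $C_0$ is the same for all $I\subseteq V$. Take $\phi=C_0\mu$ and $\zeta=\sqrt\eta$. Then $\tau$ is negligible by Lemma 9(a), and $\mathbb ET\le p^{o(1)}$. Moreover,

$$\log|\mathcal R|\le t\log\big(K(N+|\Omega|)\big)\le p^{o(1)},$$

so $\delta\le\eta^{1/8}p^{o(1)}$. Summing the bound of Lemma 10 over the $K$ steps shows that $\operatorname{def}(M^{(K)})$ is negligible.

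4.5. *Step* D: *Exact feasibility and the objective.* Identify each point at stage $K$ with the positive literal of its column. Let $\bar y=y^{(K)}$, extended by zero to all other sets of literals. We have

$$\sum_{u\notin B}m(B\cup\{u\})=(D-|B|)m(B),\qquad c_{j+1}(D-j)=c_j(k-j).$$

Hence $\bar y$ satisfies (R1) and (R2), except for the normalization $\bar y_\varnothing=1$.

*Measuring the violations.* An inequality in (R3) can fail only if $I$ is a transversal with $|I|\le d-1\le s$. Its left side is then at least $-e'_I$, where

$$e'_I=2^D\binom kD\max_{u\notin I}m(I\cup\{u\}).$$

At stage $K$, this maximum is at most $\sqrt\eta\,\mu(I)$ plus the sum of $m(I\cup\{u\})$ over the heavy pairs $(I,u)$. So $\sum_Ie'_I$ is negligible by Lemma 9(a).

Let $e''_I$, for $|I|=t\ge1$, be the diagonal entries that attain $\operatorname{def}(M^{(K)})$. Put $e_I=e'_I+e''_I$, with undefined terms equal to zero. Then $\sum_Ie_I$ is negligible.

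*Repairing them.* For each such $I$, choose a set $W_I\supseteq I$ of $2k$ positive literals. Let $y^I$ be the moment vector of a uniform $k$-subset of $W_I$. It comes from a true distribution, so it satisfies (R1)–(R4). It also has slack at $I$ in both (R3) and (R4).

For (R3), let $j$ be the number of coordinates of $B$ that are used by $W_I$. The random subset contains $I$ and avoids $B$ with probability $(k)_{|I|}(k)_j/(2k)_{|I|+j}$. This is at least $4^{-D}$, since $D\le k/2$ for large $p$.

For (R4), let $J,J'\subseteq W_I$ have size $t$, and let $l=|J\cap J'|$. Vandermonde's identity gives

$$\binom{2k}k\,y^I_{J\cup J'}=\binom{2k-2t+l}k=\sum_{j=0}^t\binom lj\binom{2k-2t}{k-j}.$$

The matrix with entries $\binom{|J\cap J'|}j$ counts common $j$-subsets, so it is a Gram matrix. For $j=t$ it is the identity. On the $t$-subsets of $W_I$, the moment matrix of $y^I$ therefore has smallest eigenvalue at least $\binom{2k-2t}{k-t}/\binom{2k}k\ge4^{-t}$. Its rows indexed by other $t$-sets are zero.

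Consequently,

$$\tilde y=\bar y+4^D\sum_Ie_I\,y^I$$

satisfies every constraint except the normalization. By Lemma 9(b), $\tilde y_\varnothing=1+o_P(1)$. Thus $y=\tilde y/\tilde y_\varnothing$ belongs to $\mathcal K(D,d,t)$.

*Evaluating the objective.* Each $Z(y^I)$ is PSD, so the added terms contribute nonnegatively. It remains to consider $\bar Z=Z(\bar y)$. Its entries are nonnegative, its trace is $m(\varnothing)$, and its off-diagonal entries sum to $(k-1)m(\varnothing)$. Since $\max_i|\Delta_{ii}|=o_P(1)$, the diagonal contributes $1+o_P(1)$.

Now take columns $i,j$ in different groups. Weighting the law of the data by $\bar Z_{ij}$ makes the $n$ rows of these two columns independent, each with density $1+\lambda^2\psi(g)\psi(g')\le2$ relative to a standard Gaussian pair. Under this law, $\widehat\Sigma_{ij}$ has mean $\gamma^2\lambda^2$ and variance at most $2/n$. Therefore

$$\mathbb E\sum_{i\ne j}\bar Z_{ij}\,\big|\widehat\Sigma_{ij}-\gamma^2\lambda^2\big|\le k\sqrt{2/n}=b\sqrt{\kappa/\log p}=o(b).$$

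Since $\liminf b>0$, we conclude that

$$\langle\!\langle\widehat\Sigma,Z(y)\rangle\!\rangle\ge1+\gamma^2k\lambda^2-o_P(b)\ge1+(1-\varepsilon)^{5/2}b-o_P(b).$$

As $\varepsilon$ was arbitrary, Proposition 5 follows. $\square$

**5. Discussion.** Under (A1)–(A3), the sample size at which a relaxation becomes tight depends on two numbers. One is the size $D$ of the tuples on which it defines a nonnegative measure. The other is the number $s$ of entries that can be fixed while the rest of a tuple is still forced to be spread out. Linear and semidefinite constraints affect the threshold only through $s$.

Several questions remain open. For plain SoS, Corollary 3 leaves a gap between $4/(3t-1)$ and $2/(t-1)$. Our construction loses powers of $\binom kD$, so it gives no sharp constant when $k$ is polynomial in $p$ or when $D$ is proportional to $k$. Kelner's obstruction for the analogous planted clique moments, described in [10], suggests that polynomial sparsity calls for different moments. Finally, Theorem 1(b) concerns tightness and the mass placed on the support. It does not rule out every possible post-processing of a solution.

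## APPENDIX A: PROOF OF LEMMA 8

Under $P$, the $n$ rows are independent and identically distributed. Each row is generated by drawing a uniform sign $v$, and then drawing its entries independently with density $1+\lambda v\xi$ relative to the law of $\psi(g)$.

Fix $U$ with $|U|<D$, and fix $a\notin U$. Let $\hat v_j\in[-1,1]$ be the posterior mean of the sign in row $j$, given the entries of that row in $U$. Then

$$\frac{L_{U\cup\{a\}}}{L_U}=\prod_{j=1}^n\big(1+\lambda\hat v_j\,\xi_a(j)\big).$$

Consider a single row. By Pinsker's inequality, $\frac12\mathbb E\hat v^2$ is at most the mutual information between $v$ and the entries in $U$. These entries are independent given $v$, so this information is at most the sum of the individual informations. Hence

$$\tfrac12\mathbb E\hat v^2\le|U|\,\mathbb E\big[(1+\lambda\psi(g))\log(1+\lambda\psi(g))\big]=\big(\tfrac12+\mathcal O(\lambda)\big)|U|\lambda^2.$$

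Given the entries in $U$, the entry $\xi_a$ has density $1+\lambda\hat v\xi_a$. Since $\psi$ is bounded, with mean zero and variance one, Taylor's formula gives

$$\mathbb E_P(1+\lambda\hat v\xi_a)^\varepsilon=\mathbb E\big(1+\lambda\hat v\psi(g)\big)^{1+\varepsilon}\le1+\Big(\frac{\varepsilon(1+\varepsilon)}2+\mathcal O(\lambda)\Big)\lambda^2\,\mathbb E\hat v^2,$$

where $g$ is independent of $\hat v$. Multiplying over the rows and using the definition of $\lambda$, we obtain

$$\mathbb E_P\big(L_{U\cup\{a\}}/L_U\big)^\varepsilon\le p^{\varepsilon(1-\varepsilon^2+o(1))|U|/\kappa}.$$

Here $|U|/\kappa\le2$. Apply Markov's inequality and a union bound over the $p^{o(1)}$ pairs $(U,a)$. Outside an event of probability $p^{-\varepsilon^3/3+o(1)}\le\eta$, all these pairs satisfy

$$L_{U\cup\{a\}}/L_U\le p^{(1-\varepsilon^2)|U|/\kappa+\varepsilon^2/3}.$$

Now pass from $A$ to $B$ by adding $j=|B|-|A|\ge1$ elements one at a time. The sizes $|U|$ along the way have average $(|A|+|B|-1)/2\le\kappa$. For large $p$, it follows that

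$$L_B/L_A\le p^{(1-2\varepsilon^2/3)j}\le\big(p^{-\varepsilon^2/2}N\big)^j\le\eta N^j.\qquad\square$$

## APPENDIX B: PROOF OF LEMMA 10

We use the matrix Bernstein inequality [21, Theorem 6.1.1]. If $X_1,\dots,X_N$ are independent, centered, symmetric $r\times r$ matrices with $\|X_i\|\le L$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then

$$\mathbb E\Big\|\sum_iX_i\Big\|\le\sqrt{2v\log(2r)}+\tfrac13L\log(2r).\tag{12}$$

*Truncation.* Diagonal dominance gives $|\operatorname{def}(M)-\operatorname{def}(M')|\le\sum_{i,j}|M_{ij}-M'_{ij}|$. In each $H_x$, set to zero the rows and columns $I\in\mathcal R$ with $\rho_x(I)>\zeta N\phi(I)$. This changes each of $\operatorname{def}(M_\pi)$ and $\mathbb E\operatorname{def}(M_N)$ by at most $2\tau$. It therefore suffices to show that, for the truncated matrices, the expected defect grows by at most $4\delta T$.

Write the truncated matrices as

$$H_x=\begin{pmatrix}A_x&B_x\\B_x^T&C_x\end{pmatrix}.$$

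Let $R_x$ be the diagonal matrix of row sums of $(A_x\ B_x)$, and let $F_x$ be the diagonal matrix of column sums of $B_x$. With $\Phi=\operatorname{diag}(\phi)+\mathbb E_\pi R_x$, we have

$$R_x\preceq\zeta N\Phi,\qquad\mathbb E_\pi R_x\preceq\Phi,\qquad\operatorname{tr}\Phi\le T,\qquad\mathbb E_\pi\operatorname{tr}F_x\le T.$$

*Eliminating the sampled variables.* Let the diagonal matrix attaining $\operatorname{def}(M_\pi)$ have the block $\Lambda_0$ on $f$ and the blocks $\pi(x)\Lambda_x$ on $g_x$. In particular, $C_x+\Lambda_x\succeq0$. Nonnegativity of the entries gives

$$|f^TA_xf|\le\sum_If_I^2\sum_J(A_x)_{IJ},\qquad2f^TB_xg+\delta g^TF_xg\ge-\frac1\delta\sum_If_I^2\sum_J(B_x)_{IJ}.$$

Thus the infimum

$$f^TY_xf:=\inf_g\big\{(f,g)^TH_x(f,g)+g^T(\Lambda_x+\delta F_x)g\big\}$$

is finite. It defines a symmetric matrix $Y_x$, a generalized Schur complement, which satisfies

$$-\delta^{-1}R_x\preceq Y_x\preceq R_x.\tag{13}$$

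Minimizing over each $g_x$ separately in the corrected form of $M_\pi$ shows that

$$H_0+\Lambda_0+\mathbb E_\pi Y_x\succeq0.\tag{14}$$

*Concentration.* Put $\widetilde Y_x=\Phi^{-1/2}Y_x\Phi^{-1/2}$ and $\widetilde R_x=\Phi^{-1/2}R_x\Phi^{-1/2}$. By (13), we can write $\widetilde Y_x=\delta^{-1}\widetilde R_x^{1/2}Q_x\widetilde R_x^{1/2}$, with $Q_x$ symmetric and $\|Q_x\|\le1$. Hence

$$\|\widetilde Y_x\|\le\zeta N/\delta,\qquad\mathbb E_\pi\widetilde Y_x^2\preceq\delta^{-2}\zeta N\,\mathbb E_\pi\widetilde R_x\preceq\delta^{-2}\zeta N\,I.$$

Let $x_1,\dots,x_N$ be the sampled labels, and put $\chi=\|N^{-1}\sum_i\widetilde Y_{x_i}-\mathbb E_\pi\widetilde Y_x\|$. Apply (12) with $L=2\zeta/\delta$ and $v=\zeta/\delta^2$. Since $\zeta\log(2|\mathcal R|)=\delta^4$, we get

$$\mathbb E\chi\le\sqrt2\,\delta+\tfrac23\delta^3\le3\delta.$$

Finally, add to $M_N$ the diagonal matrix with the block $\Lambda_0+\chi\Phi$ on $f$ and the blocks $(\Lambda_{x_i}+\delta F_{x_i})/N$ on $g_i$. The resulting quadratic form is at least

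$$f^T\Big(H_0+\Lambda_0+\chi\Phi+\frac1N\sum_iY_{x_i}\Big)f,$$

which is nonnegative by (14). The added matrix has expected trace at most $\operatorname{def}(M_\pi)+4\delta T$. $\square$
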